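# Optimal Correlated Quantization for Private Federated Learning with Any Number of Clients, Levels and Shared Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning can use common randomness to make their privacy noise cancel when the server averages their updates. Salehi, Mia, Pradhan, Amini and Shirani found the optimal way to do this for two clients with two fixed output levels, as the number of shared bits tends to infinity. They left larger alphabets and larger groups open. We treat both extensions, with finitely many shared bits. For $n\ge2$ clients, $K\ge2$ levels, $d\ge1$ shared bits per client, clipping radius $r$ and any parameter-level local privacy budget $\epsilon>0$, the minimax mean square error of unbiased quantization is, up to universal constants,
$$\frac{r^2}{n}\left(\frac{1}{\bar\epsilon K(1+\bar\epsilon K)}+\frac{e^{-2\epsilon/3}}{\bar\epsilon\,2^{d}}\right),\qquad \bar\epsilon=\min(\epsilon,1).$$
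We also characterize the exact coefficient of $r^2/n$ as $n,d\to\infty$, for every $K$ and $\epsilon$. We evaluate it in closed form for $K=2$, to relative accuracy $O((K\epsilon)^4)$ for $K\epsilon\le1$, and as $(36+o(1))/(K\epsilon)^2$ when $\epsilon\to0$ and $K\epsilon\to\infty$.

## I. Introduction

In each round of federated learning (FL), a server averages model updates computed by $n$ clients. The uploads should be short, each upload should reveal little about its sender, and the average should be accurate. Stochastic quantization serves the first two goals at once. The LDP-FL mechanism [3] rounds a parameter in $[c-r,c+r]$, without bias, to one of the levels $c\pm r\alpha$, where $\alpha=\frac{e^\epsilon+1}{e^\epsilon-1}$. This gives $\epsilon$-parameter-level local differential privacy (PLDP) with worst-case mean square error (MSE) $r^2\alpha^2/n$.

Salehi et al. [1] reduced this error with the CorBin-FL mechanism, in which paired clients share $d$ random bits and round in opposite directions. Their main theorem shows that the MSE of a pair is within $r^2\alpha^22^{6-d}$ of the optimum for these binary levels. Their conclusion proposes two extensions: larger output alphabets, and groups of more than two clients. The best guarantee we know in this model is in the follow-up work [2], which again uses binary pairs. Its MSE is $2(\alpha-1)r^2/n$ for $\alpha\ge2$, or about $4r^2/(n\epsilon)$ for small $\epsilon$.

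Several other works are close. Suresh et al. [4] correlate $K$-level quantizers across $n$ clients through a random permutation, and prove upper and lower bounds without a privacy constraint. Chaudhuri et al. [5] numerically design private unbiased quantizers for independent clients. Correlated Gaussian noise is studied in [6], [7]. Pathegama et al. [8] show that correlated additive noise can approach the central-model error under pure differential privacy. These last three works use real-valued messages and continuous shared noise, with stronger privacy requirements than PLDP.

We determine the error in the model of [1] as a function of all its parameters. Our contributions are the following.

- We prove that the minimax MSE is of order $r^2\Phi/n$, where
$$\Phi=\frac{1}{\bar\epsilon K(1+\bar\epsilon K)}+\frac{e^{-2\epsilon/3}}{\bar\epsilon\,2^{d}}.\tag{1}$$
The converse allows arbitrary levels and arbitrary dependence among the clients' shared bits. (Theorem 1)
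- We construct quantizers that attain this order using only pairs, and one triple if $n$ is odd. (Algorithms 1 and 2, Propositions 1 and 2)
- We characterize the exact limiting constant by an optimization over one client's output laws. (Algorithm 3 and Theorem 2)
- We evaluate this constant for binary outputs, at low resolution, and at high resolution with small $\epsilon$. Already for $K=2$ it is smaller than that of [1], [2] for every $\epsilon$, by a factor tending to two as $\epsilon\to0$. (Theorem 3)

The constructions use known ingredients. These are Laplace noise [9], the sharply peaked noise behind the $e^{-2\epsilon/3}$ variance of the staircase mechanism [10], the truncated geometric mechanism [11], companding [12], and Latin hypercube sampling [13], which [4] applied to quantization. Reducing to one client by drawing independent inputs is also a standard step; see [14].

*Notation:* We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, $M=2^d$ and $\bar\epsilon=\min(\epsilon,1)$. Note that $1/\bar\epsilon\le\alpha\le3/\bar\epsilon$. The norm $\|\cdot\|$ is that of $L^2(0,1)$. The letter $C$ denotes universal constants. All maps are measurable.

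## II. Preliminaries

### A. Private Federated Learning with Common Randomness

Parameters are quantized separately, so we consider a single one. We normalize the value $w_i\in[c-r,c+r]$ of client $i$ to $x_i=(w_i-c)/r\in[-1,1]$.

In an *$(n,K,d)$-scheme*, client $i$ has a *key* $Z_i$, uniform on $\{0,\dots,M-1\}$. The joint law of the keys is arbitrary but does not depend on the inputs. This covers one $d$-bit string per pair, as in [1], and one string common to all clients. Client $i$ sends $Q_i(x_i,Z_i)$, which lies in a fixed set $\Gamma_i\subset\mathbb R$ of at most $K$ levels. It may use unlimited private randomness, which we omit from the notation. The server averages the messages.

### B. Privacy and Utility Measures

As in [1], every client must satisfy the following conditions for all $x,x'\in[-1,1]$ and $\gamma\in\Gamma_i$.

**C1. Unbiasedness:** $\mathbb E\,Q_i(x,Z_i)=x$.

**C2. $\epsilon$-PLDP:** $P(Q_i(x,Z_i)=\gamma)\le e^\epsilon P(Q_i(x',Z_i)=\gamma)$.

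In the original units, the worst-case MSE of the average is $r^2V/n$, where
$$V=\sup_{\mathbf x\in[-1,1]^n}\frac1n\,\mathbb E\Big(\sum_{i\in[n]}\big(Q_i(x_i,Z_i)-x_i\big)\Big)^2.\tag{2}$$
Let $V^*(n,K,d,\epsilon)$ be the infimum of $V$ over $(n,K,d)$-schemes satisfying C1–C2.

PLDP protects a message against an observer of that one link. It makes no promise against an observer who also sees the keys or other messages, and our mechanisms claim only PLDP. Our lower bounds also apply under differential privacy of the whole transcript, since that implies C2. They rely on the server averaging, and do not cover modular decoding as in secure aggregation [15].

Call $[s,t]\subseteq[0,1]$ *admissible* if $t\le e^\epsilon s$ and $1-s\le e^\epsilon(1-t)$. By C2, the probability of any output event stays in an admissible interval as the input varies. Every admissible interval satisfies
$$t-s\le1/\alpha,\qquad t-s\le(e^\epsilon-1)\min(s,1-t).\tag{3}$$
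The first inequality follows by adding the two defining inequalities.

We also use two standard facts [16, Sec. 2.2]. If jointly distributed $A,B$ have quantile functions $q_A,q_B$ and distribution functions $F_A,F_B$, then
$$W_2^2(A,B):=\|q_A-q_B\|^2\le\mathbb E(A-B)^2,\qquad\int|F_A-F_B|\le\mathbb E|A-B|.\tag{4}$$

### C. The CorBin-FL Mechanism

As $d\to\infty$, a CorBin-FL pair has MSE $|x_1+x_2|(2\alpha-|x_1+x_2|)$ for its sum. For even $n$, this gives [2, Corollary 1]
$$V_{\rm pair}=\begin{cases}\alpha^2/2,&\alpha\le2,\\2(\alpha-1),&\alpha>2.\end{cases}\tag{5}$$

The optimality in [1, Theorem 1] is pointwise in the inputs. It must be read with the levels fixed at $\pm\alpha$, as it is in [2]. Indeed, for any $x_0\in[-1,1]$, unbiased rounding to $x_0\pm(\alpha+1)$ satisfies C2. At the input $(x_0,x_0)$ both outputs are fair coins, and one shared bit makes them opposite, so the error is zero. No single scheme with finite alphabets has zero error for every $x_0$. Thus no pointwise optimum exists once the levels are free, and we use the worst-case criterion (2).

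## III. Multi-Level Stochastic Quantizers

Noise that depends only on the key can be cancelled by another client who holds that key. We therefore measure a quantizer by its *residual error*
$$\mathcal E(Q)=\inf_a\sup_{x\in[-1,1]}\mathbb E\big(Q(x,Z)-x-a(Z)\big)^2,\tag{6}$$
where $a$ ranges over real functions of the key.

### A. Low Resolution: The Ladder Quantizer

In the first quantizer, the key selects a level and the input occasionally moves the output by one step. Moves are most likely in the middle of the alphabet. The flows into and out of each level then nearly balance, which gives privacy.

> **Algorithm 1: LadderQ**
>
> **Inputs:** $x\in[-1,1]$, key $Z$, number of levels $m$, parameter $\eta$.
> 1. Set $J=1+(Z\bmod m)$, $J'=J$ and $h=4/(\eta m)$.
> 2. If $x\ge0$, set $J'=J+1$ with probability $\eta x\min(J,m-J)$.
> 3. If $x<0$, set $J'=J-1$ with probability $\eta|x|\min(J-1,m-J+1)$.
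> 4. Return $h\,(J'-\frac{m+1}2)$.

**Proposition 1.** *Let $m$ be a power of two with $2\le m\le M$, and let $0<\eta\le\min(1/\alpha,2/m)$. Then LadderQ has $m$ levels, satisfies C1–C2, and has residual error at most $4/(\eta m)$.*

The proof is in Appendix A.

### B. High Resolution: The Keyed Laplace Quantizer

In the second quantizer, the key selects one of $M$ equally likely cells of a Laplace law, and private randomness selects a point in that cell. In the far tails, the input is replaced by a dummy value. This bounds the output while preserving pure privacy.

> **Algorithm 2: LapQ**
>
> **Inputs:** $x\in[-1,1]$, key $Z$, budget $\epsilon$, integer $k$.
> 1. Set $b=4/\bar\epsilon$, $\beta=1/(4\bar\epsilon M)$, $T=b\ln\frac1{2\beta}$ and $\delta=e^{-(\epsilon-\bar\epsilon)/3}$.
> 2. With probability $\delta^2$, draw $R$ uniformly from $[0,1]$. Otherwise draw it uniformly from $[\frac{1-\delta}2,\frac{1+\delta}2]$. Set $U=(Z+R)/M$.
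> 3. Set $N=\nu(U)$, where $\nu$ is the quantile function of the density $f(t)=e^{-|t|/b}/(2b)$, clipped to $[-T,T]$.
> 4. If $\beta<U<1-\beta$, set $Y=N+x$. Otherwise set $Y=N+W$, with $W$ independent and uniform on $[-1,1]$.
> 5. Round $Y$ without bias to one of its two neighbors in $\{\pm\frac{bj}{k+1-j}:0\le j\le k\}$. Call the result $\hat Y$.
> 6. Return $\hat Y/\lambda$, where $\lambda=P(\beta<U<1-\beta)$.

**Proposition 2.** *If $\max(2,1/\bar\epsilon)\le M\le2^{k-1}$, then LapQ has at most $2k+1$ levels, satisfies C1–C2, and has residual error at most*
$$C\left(\frac1{\bar\epsilon^2k^2}+\frac{e^{-2\epsilon/3}}{\bar\epsilon M}\right).$$

The proof is in Appendix B.

## IV. The Paired and Stratified Mechanisms

*1) The Paired Mechanism:* Fix a quantizer $Q$ satisfying C1–C2. Split the clients into pairs, with one triple if $n$ is odd, and give each group an independent key $Z$. A pair sends $Q(x_1,Z)$ and $-Q(-x_2,Z)$. A triple sends $Q(x_1,Z)$, $Q(x_2,Z)$ and $-2Q(-x_3/2,Z)$. Every client satisfies C1–C2, and the offsets $a(Z)$ in (6) cancel within each group.

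*2) Privacy-Utility Guarantees:* With the quantizers of Section III, this mechanism is order-optimal over the whole parameter range.

**Theorem 1.** *For all $n\ge2$, $K\ge2$, $d\ge1$ and $\epsilon>0$,*
$$\Phi/5000\le V^*(n,K,d,\epsilon)\le C\,\Phi,$$
*where $\Phi$ is given by (1). The paired mechanism achieves the upper bound.*

The proof is in Appendix C; we have not optimized the constants.

For $\epsilon\le1$ and long keys, $V^*$ falls as $1/(K\epsilon)$ until $K\approx1/\epsilon$, and as $1/(K\epsilon)^2$ afterwards. The shortest key that attains the optimal order for a given alphabet has length
$$\Big(\log_2\big(K(1+\bar\epsilon K)e^{-2\epsilon/3}\big)\Big)_++O(1).$$
The theorem also limits quantized versions of the mechanisms in [8]. For $n^{-1/2}\le\epsilon\le1$, reaching the central-model MSE $O(r^2/(n\epsilon)^2)$ in our model requires $K=\Omega(\sqrt n)$ and $2^d=\Omega(n\epsilon)$.

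*3) The Stratified Mechanism:* To obtain the optimal constant, we correlate all $n$ clients. Let $\mathcal P(K,\epsilon)$ be the set of families $P=(P_x)_{x\in[-1,1]}$ of output laws, on a common set of at most $K$ levels, that satisfy C1–C2. Write $q_x$ for the quantile function of $P_x$, and define
$$\rho^2(P)=\inf_{a\in L^2(0,1)}\sup_x\|q_x-x-a\|^2,\qquad v(K,\epsilon)=\inf_{P\in\mathcal P(K,\epsilon)}\rho^2(P).\tag{7}$$
Algorithm 3 feeds the permuted thresholds of [4] into these quantile functions.

> **Algorithm 3: Stratified mechanism**
>
> **Inputs:** family $P$, key length $d$, values $x_1,\dots,x_n$.
> 1. A lead client draws a uniform permutation $\pi$ of $[n]$ and independent uniform $R'_i\in(0,1)$.
> 2. It sets $U_i=(\pi(i)-R'_i)/n$ and privately sends $Z_i=\lfloor MU_i\rfloor$ to client $i$.
> 3. Client $i$ draws a uniform $R_i\in(0,1)$ and uploads $q_{x_i}((Z_i+R_i)/M)$.

**Theorem 2.** *For all $n\ge2$, $K\ge2$, $d\ge1$ and $\epsilon>0$, we have $V^*(n,K,d,\epsilon)\ge v(K,\epsilon)$. If the levels of $P\in\mathcal P(K,\epsilon)$ span an interval of length $D$, then Algorithm 3 satisfies C1–C2 and*
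$$V\le\frac n{n-1}\rho^2(P)+\frac{D^2}4\Big(\frac1n+\frac1{2^d}\Big).\tag{8}$$
*In particular, $V^*(n,K,d,\epsilon)\to v(K,\epsilon)$ as $n,d\to\infty$.*

The proof is in Appendix D.

*4) The Optimal Constant:* Define
$$L=\begin{cases}1-e^{-(K-1)\epsilon/2},&K\text{ odd},\\1-(1-\frac1\alpha)e^{-(K-2)\epsilon/2},&K\text{ even},\end{cases}\qquad\Psi(L)=\frac1L-1+\frac L3.\tag{9}$$
For integers $0\le i\le K/2$, set $\theta_i=\frac{1-L}2e^{i\epsilon}$ and $\theta_{K-1-i}=1-\theta_i$. By (9), these prescriptions agree where they overlap, and $\theta_0<\dots<\theta_{K-1}$. Let $P^{\rm geo}$ have levels $\gamma_i=(2i-K-1)/L$, $i\in[K]$, and distribution function
$$P^{\rm geo}_x\big((-\infty,\gamma_i]\big)=\frac{1-x}2\theta_i+\frac{1+x}2\theta_{i-1},\qquad i\in[K-1].\tag{10}$$
For even $K$, this is one-bit stochastic rounding followed by the truncated geometric mechanism of [11].

**Theorem 3.** *The constant $v$ has the following properties.*

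1. *For all $K$ and $\epsilon$, we have $\ 1/L-1\le v(K,\epsilon)\le\rho^2(P^{\rm geo})=\Psi(L)$.*
2. *For all $\epsilon$, we have $\ v(2,\epsilon)=\alpha-1+\frac1{3\alpha}$.*
3. *If $L\le2/5$, and in particular if $K\epsilon\le1$, then $\ \Psi(L)-L^3/16\le v(K,\epsilon)\le\Psi(L)$.*
4. *If $\epsilon\to0$ and $K\epsilon\to\infty$, then $\ v(K,\epsilon)=(36+o(1))/(K\epsilon)^2$.*

The proof is in Appendix E.

The value in part 2 is strictly below (5) for every $\epsilon$. For fixed $K$ and $\epsilon\to0$, part 1 gives $V_{\rm pair}/v(K,\epsilon)\to2(K-1)$. For example, at $\epsilon=0.1$, LDP-FL has $V\approx400.7$ and CorBin-FL has $V\approx38.0$. The optimal limiting values with one, two and three uploaded bits are $19.03$, $6.17$ and $2.47$, to two decimals.

*5) Communication Cost:* In both mechanisms, each client uploads $\lceil\log_2K\rceil$ bits and receives at most $d$ key bits per parameter. The keys can be sent over the pairwise secure channels used in [1]. In Algorithm 3, the lead client sends $(n-1)d$ key bits, and this role can rotate across parameters.

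## V. Conclusion and Future Works

We determined the minimax error of correlated private quantization up to universal constants, for all numbers of clients, alphabet sizes, key lengths and privacy budgets. We also characterized the limiting constant exactly. A closed form for $v(K,\epsilon)$ at general $K\ge3$ and $\epsilon$ remains open, as does the exact optimum for finite $n$ and $d$. Another question is how the trade-off changes when privacy must hold against an observer of several links.

## Appendix A: Proof of Proposition 1

The move probabilities are at most $\eta m/2\le1$. For either sign of $x$, the net probability moved from index $j$ to $j+1$ is $\eta x\min(j,m-j)/m$. Hence $P(J'=j)$ equals $(1-\eta x)/m$ for $j\le m/2$, and $(1+\eta x)/m$ for $j>m/2$. Since $(1+\eta)/(1-\eta)\le e^\epsilon$, C2 holds.

Because $\sum_j\min(j,m-j)=m^2/4$, a move occurs with probability $|x|/h$. Take $a(Z)=h(J-\frac{m+1}2)$, which has mean zero. Then $Q(x,Z)-a(Z)$ equals $h\operatorname{sgn}(x)$ with probability $|x|/h$, and is zero otherwise. Its mean is $x$ and its variance is $h|x|-x^2\le h$. ∎

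## Appendix B: Proof of Proposition 2

The assumptions give $k\ge2$ and $2\le1/(2\beta)\le2^k$. Thus $T>2$ and $|Y|\le T+1\le bk\ln2+1\le bk$, so the rounding step is well defined.

*Unbiasedness.* The law of $U$ is symmetric about $1/2$, so $\mathbb EN=0$. Therefore $\mathbb E\hat Y=\mathbb EY=\lambda x$.

*Privacy.* First suppose that $U$ is uniform. Then $Y$ has density
$$p_x(y)=f(y-x)\mathbf 1\{|y-x|<T\}+\tfrac\beta2\,\mathbf 1\{T-1\le|y|\le T+1\}.\tag{11}$$
For $|y|<T-1$, the ratio $p_x(y)/p_{x'}(y)$ is at most $e^{2/b}$. On the rest of the support, $p_x(y)$ lies between $\beta/2$ and $\beta/2+f(T-2)$, and $f(T-2)=\beta e^{2/b}/b$. Since $e^s\le1+se^s$, in both cases
$$p_x(y)/p_{x'}(y)\le1+(2/b)e^{2/b}.\tag{12}$$
For $b=4/\bar\epsilon$, this is at most $1+\bar\epsilon\le e^{\bar\epsilon}$.

The actual density of $U$ lies in $[\delta^2,1/\delta]$. The probability of any event for $Y$ is therefore between $\delta^2$ and $1/\delta$ times its value under uniform $U$. Hence the privacy ratio is at most $e^{\bar\epsilon}\delta^{-3}=e^\epsilon$. Steps 5 and 6 are post-processing.

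*Residual error.* Let $a_0(z)=\nu((z+\frac12)/M)$ and $a=a_0/\lambda$. Then
$$\lambda\big(Q(x,Z)-x-a(Z)\big)=(Y-N-\lambda x)+(N-a_0(Z))+(\hat Y-Y).$$
We bound the three terms in turn.

If $\epsilon\le1$, then $U$ is uniform and $1-\lambda=2\beta$. If $\epsilon>1$, then $1-\lambda=P(|R-\frac12|\ge\frac14)/M$. Since $\mathbb E(R-\frac12)^2\le\delta^2/6$, both cases give $\lambda\ge1/2$ and $1-\lambda\le3\delta^2/(\bar\epsilon M)$. As $Y-N$ has mean $\lambda x$,
$$\mathbb E(Y-N-\lambda x)^2\le\mathbb E(Y-N-x)^2\le4(1-\lambda).\tag{13}$$

For the second term, put $s=M\beta=1/(4\bar\epsilon)\ge1/4$. On the cell $[z/M,(z+1)/M]$, the function $\nu$ has Lipschitz constant at most $bM/\max(s,j)$, where $j=\min(z,M-1-z)$. Also $\sum_{j\ge0}\max(s,j)^{-2}\le s^{-2}+2/s\le6/s$. Hence
$$\mathbb E(N-a_0(Z))^2\le\frac{b^2\delta^2}6\cdot\frac2M\cdot\frac6s=\frac{128\,\delta^2}{\bar\epsilon M}.$$

For the third term, the grid points $\gamma_j=bj/(k+1-j)$ satisfy
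$$\gamma_{j+1}-\gamma_j=\frac{b(k+1)}{(k+1-j)(k-j)}\le\frac{2b}{k+1}\Big(1+\frac{\gamma_j}b\Big)^2.$$
Thus $\mathbb E(\hat Y-Y)^2\le b^2k^{-2}\,\mathbb E(1+|Y|/b)^4$. Let $U'$ be uniform on the cell containing $U$, so that $U'$ is uniform on $(0,1)$. The Lipschitz bound gives $|Y|\le|\nu(U')|+4b+1$. Moreover, $|\nu(U')|/b$ is stochastically dominated by a standard exponential variable. The fourth moment is therefore at most $C$.

Combining the three bounds with $\delta^2\le e^{2/3}e^{-2\epsilon/3}$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

### A. Achievability

The offsets cancel within each group. By the triangle inequality in $L^2$, the sum of a pair has MSE at most $4\mathcal E(Q)$, and that of a triple at most $16\mathcal E(Q)$. The group errors are independent and centered, so $V\le\frac{16}3\mathcal E(Q)$. It remains to find $Q$ with $\mathcal E(Q)\le C\Phi$.

**Case 1:** $K\le4/\bar\epsilon$ or $M<1/\bar\epsilon$. Let $m$ be the largest power of two not exceeding $\min(K,M)$, and let $\eta=\bar\epsilon/3$. Since $m\le4/\bar\epsilon$, Proposition 1 applies and gives $\mathcal E(Q)\le24/(\bar\epsilon\min(K,M))$. We compare this with $\Phi$.

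- If $K\le M$, then $\bar\epsilon K\le4$, so $1/(\bar\epsilon K)\le5\Phi$.
- If $M<K$ and $\epsilon\le1$, then $1/(\bar\epsilon M)\le2\Phi$.
- If $M<K$ and $\epsilon>1$, then $K\le4$, so $1/(\bar\epsilon M)\le1/2\le10\Phi$.

**Case 2:** $K>4/\bar\epsilon$ and $M\ge1/\bar\epsilon$. Let $k=\lfloor(K-1)/2\rfloor\ge\max(2,K/4)$. Reduce the key modulo $M'=\min(M,2^{k-1})$. Since $2^{k-1}\ge k\ge\max(2,1/\bar\epsilon)$, Proposition 2 applies with $M'$ in place of $M$. As $1/M'\le1/M+3/k^2$, it gives $\mathcal E(Q)\le C\Phi$.

### B. Converse

Take any scheme, and draw the inputs $X_i$ independently of each other and of the scheme's randomness. Given all keys, the client errors are independent, and the law of the $i$th error depends only on $Z_i$. Hence
$$nV\ge\sum_{i\in[n]}\mathbb E\operatorname{Var}\big(Q_i(X_i,Z_i)-X_i\mid Z_i\big).\tag{14}$$

Let each $X_i$ be uniform on $[-1,1]$ with probability $1/2$, and equal to each of $\pm1$ with probability $1/4$. Choose a client whose term in (14) is at most $V$. Let $a(z)$ be its conditional mean error given the key $z$. Dropping the client index, put
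$$N=a(Z),\qquad e_x=Q(x,Z)-x-N,\qquad\sigma_x^2=\mathbb Ee_x^2.$$
Then
$$S:=\sigma_1^2+\sigma_{-1}^2\le4V,\qquad\sigma^2:=\tfrac12\int_{-1}^1\sigma_x^2\,dx\le2V.\tag{15}$$
Let $F_x$ and $q_x$ be the distribution and quantile functions of $Q(x,Z)$, and let $\Delta=F_{-1}-F_1$. By C1 and (3), $\int\Delta=2$ and $|\Delta|\le1/\alpha$.

Steps 1 and 2 bound $V$ in terms of $K$. Steps 3–5 bound it in terms of $M$.

**Step 1:** $K\le\alpha/2$. The function $q_1-q_{-1}$ has integral $2$. It vanishes outside the intervals between $F_1(\gamma)$ and $F_{-1}(\gamma)$, $\gamma\in\Gamma$, whose total length is at most $K/\alpha$. By (4) and Cauchy–Schwarz,
$$8V\ge\mathbb E(e_1-e_{-1})^2\ge\|q_1-q_{-1}\|^2-4\ge4\alpha/K-4.$$
Thus $V\ge\alpha/(4K)$.

**Step 2:** $K>\alpha/2$. Let $X$ be uniform on $[-1,1]$ and independent of $N$. The density $g$ of $X+N$ satisfies $2g(t)=P(N-1\le t)-P(N+1\le t)$. By (4),
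$$\int|g-\Delta/2|\le(\sigma_1+\sigma_{-1})/2.\tag{16}$$
We also need a quantization bound. If $0\le\tilde g\le H$, $\int\tilde g\ge p>0$ and $|\Gamma|\le K$, then the mass of $\tilde g$ at distance more than $s$ from $\Gamma$ is at least $p-2KHs$. So
$$\int\tilde g(t)\operatorname{dist}(t,\Gamma)^2dt\ge\int_0^\infty2s(p-2KHs)_+\,ds=\frac{p^3}{12K^2H^2}.\tag{17}$$

If $V\le1/8$, the right side of (16) is at most $\sqrt{2V}\le1/2$. Then $\tilde g=\min(g,\frac1{2\alpha})$ has mass at least $1/2$, and
$$2V\ge\sigma^2\ge\mathbb E\operatorname{dist}(X+N,\Gamma)^2\ge\frac{\alpha^2}{24K^2}.$$
The conclusion $V\ge\alpha^2/(48K^2)$ also holds if $V>1/8$, because $\alpha/K<2$.

**Step 3:** $M\le\alpha/4$. For $s>0$, let $\Omega_s$ be the set of points at distance more than $s+1$ from every value of $a$. We have $\Delta(t)\le P(Q(-1,Z)\le t<Q(1,Z))$. The random interval in this event meets $\Omega_s$ in length at most
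$$(|e_1|-s)_++(|e_{-1}|-s)_+\le(e_1^2+e_{-1}^2)/(4s).$$
Therefore
$$\int_{\Omega_s}\Delta_+\le\frac S{4s}.\tag{18}$$
Take $s=\alpha/(2M)-1\ge\alpha/(4M)$. The complement of $\Omega_s$ has length at most $\alpha$, so it contributes at most $1$ to $\int\Delta=2$. Thus $S\ge4s$, and $V\ge\alpha/(4M)$.

**Step 4:** $M>\alpha/4$ and $\alpha\ge33$. We restrict the argument of Step 3 to the upper tail. Let $J=\lfloor(\alpha-1)/32\rfloor$, so that $\alpha/65\le J\le M$. Let $\tau$ be the $J$th largest of $a(0),\dots,a(M-1)$, counted with multiplicity. We have
$$\int_\tau^\infty\Delta=\mathbb E\big[(Q(1,Z)-\tau)_+-(Q(-1,Z)-\tau)_+\big].$$
If $N\ge\tau$, the bracket is at least $1-|e_1|-|e_{-1}|\ge\frac12-e_1^2-e_{-1}^2$. If $N<\tau$, it is at least $-(e_{-1}-1)_+\ge-e_{-1}^2$. So the integral is at least $J/(2M)-S$.

On the other hand, $e^\epsilon-1=2/(\alpha-1)\le1/(16J)$. For $t\ge\tau$, C2 gives
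$$\Delta(t)\le(e^\epsilon-1)P(Q(-1,Z)>t)\le\frac{P(N>\tau)+P(e_{-1}>1)}{16J}\le\frac{J/M+S}{16J}.$$
The set $[\tau,\infty)\setminus\Omega_1$ is covered by intervals of length $4$ around the $J$ largest offsets. Together with (18), this yields
$$\frac J{2M}-S\le\frac14\Big(\frac JM+S\Big)+\frac S4.$$
Thus $S\ge J/(6M)$, and $V\ge\alpha/(1560M)$.

**Step 5:** $\alpha<33$. Let $z^*$ maximize $a$, and write $Q'_x=Q(x,Z)-a(z^*)$. Take any $s>\sqrt M\,\sigma$, and suppose that $s\le1/8$. Since $P(Z=z^*)=1/M$, Chebyshev's inequality gives
$$\int_{-1}^1P(|e_x|>4s\mid Z=z^*)\,dx\le1/8.$$
For every input $x'$, this and C2 imply
$$\frac3{8M}\le\int_{1/2}^1P(|Q'_x-x|\le4s)\,dx\le e^\epsilon\int_{1/2}^1P(|Q'_{x'}-x|\le4s)\,dx\le8se^\epsilon P(Q'_{x'}\ge0).$$
For $x'<0$, the event $Q'_{x'}\ge0$ forces $e_{x'}\ge|x'|$. Integrating over $x'\in[-1,0]$, we obtain
$$\frac{s^2}M\ge\sigma^2\ge\frac16\cdot\frac{3e^{-\epsilon}}{64sM}.$$
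Hence $s^3\ge e^{-\epsilon}/128$, and so $s\ge e^{-\epsilon/3}/8$. The last inequality is trivial if $s>1/8$. Letting $s\downarrow\sqrt M\sigma$ gives
$$V\ge\frac{e^{-2\epsilon/3}}{128M}\ge\frac{\alpha e^{-2\epsilon/3}}{4224M}.$$

In all cases we have shown that $\frac{\alpha^2}{K(K+\alpha)}\le48V$ and $\alpha e^{-2\epsilon/3}/M\le4224V$. Since $\alpha\ge1/\bar\epsilon$, it follows that $\Phi\le4272V$. ∎

## Appendix D: Proof of Theorem 2

*Converse.* For $P\in\mathcal P(K,\epsilon)$, write $y_x=q_x-x\in L^2(0,1)$. For independent $X,X'$ with law $\mu$, let
$$\mathcal V(\mu)=\mathbb E\|y_X-\mathbb Ey_X\|^2=\tfrac12\mathbb E\|y_X-y_{X'}\|^2.$$
We use the standard duality
$$\rho^2(P)=\sup_\mu\mathcal V(\mu).\tag{19}$$
The inequality $\ge$ holds because $\mathcal V(\mu)=\min_a\mathbb E\|y_X-a\|^2$. For the reverse inequality, consider the closed balls around the points $y_x$ with squared radius $\sup_\mu\mathcal V(\mu)$. Any finitely many of them intersect, by the minimax theorem with $a$ in the convex hull of their centers. The balls are weakly compact, so they all have a common point.

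Now fix a client with output laws $P$ and input law $\mu$. Let $\tilde Q$ be a copy of its quantizer with fresh private randomness. Its term in (14) equals
$$\tfrac12\mathbb E\big(Q(X,Z)-X-\tilde Q(X',Z)+X'\big)^2.$$
Conditioning on $(X,X')$ and applying (4) shows that this is at least $\mathcal V(\mu)$. The law $\mu$ can be chosen separately for each client. Hence (14) and (19) give $V\ge v(K,\epsilon)$.

*Achievability.* In Algorithm 3, each $Z_i$ is uniform and the $i$th message has law $P_{x_i}$. So C1–C2 hold.

Let $\Pi_\ell$ be the orthogonal projection that averages a function over each of $\ell$ equal cells of $(0,1)$. It preserves monotonicity. If $\varphi$ is nondecreasing with range of length at most $D$, its oscillations on the cells sum to at most $D$. Hence $\|\varphi-\Pi_\ell\varphi\|^2\le D^2/(4\ell)$.

Given $U_1,\dots,U_n$, the messages are independent with means $\varphi_i(U_i)$, where $\varphi_i=\Pi_Mq_{x_i}$. Their expected conditional variances sum to at most $nD^2/(4M)$.

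Given $\pi$, the variables $\varphi_i(U_i)$ are independent with means $A_{i,\pi(i)}$, where $A_{i,j}$ is the value of $\Pi_n\varphi_i$ on the $j$th cell. Their expected conditional variances sum to at most $D^2/4$.

Finally, Hoeffding's variance formula [17] states that $\operatorname{Var}(\sum_iA_{i,\pi(i)})$ is $1/(n-1)$ times the sum of squares of the doubly centered array $A$. Equivalently,
$$\operatorname{Var}\Big(\sum_iA_{i,\pi(i)}\Big)=\frac1{n-1}\min_{\mathbf s,\mathbf t\in\mathbb R^n}\sum_{i,j}(A_{i,j}-s_i-t_j)^2.$$
For $a\in L^2(0,1)$, take $s_i=x_i$ and let $t_j$ be the cell values of $\Pi_n\Pi_Ma$. Projections are contractions, so the variance is at most $\frac n{n-1}\sum_i\|q_{x_i}-x_i-a\|^2$. Optimizing over $a$ bounds it by $n^2\rho^2(P)/(n-1)$. Adding the three contributions and dividing by $n$ proves (8). ∎

## Appendix E: Proof of Theorem 3

### A. The Family $P^{\rm geo}$

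Let $\ell_i=\theta_i-\theta_{i-1}$, so that $\sum_i\ell_i=L$. By (10), the probability vectors at the inputs $-1$ and $1$ are
$$(\theta_1,\ell_2,\dots,\ell_{K-1},\theta_0)\quad\text{and}\quad(\theta_0,\ell_1,\dots,\ell_{K-2},\theta_1).$$
Their coordinate ratios lie in $\{e^{-\epsilon},1,e^\epsilon\}$. Every $P_x^{\rm geo}$ is a mixture of these two laws, so C2 holds. The two laws are mirror images, and their means differ by $(2/L)\sum_i\ell_i=2$. This gives C1.

For $u\in(\theta_{i-1},\theta_i)$, let $\tau(u)\in(-1,1)$ be the input at which (10) equals $u$. Then $q_x(u)=\gamma_i$ for $x\le\tau(u)$, and $q_x(u)=\gamma_{i+1}$ otherwise. On this interval, set $a(u)=\frac12(\gamma_i+\gamma_{i+1})-\tau(u)$. Set $a=\gamma_1$ below $\theta_0$ and $a=\gamma_K$ above $\theta_{K-1}$.

The function $q_x-a$ vanishes outside a set of measure $L$. On that set it equals $\operatorname{sgn}(x-\tau)/L+\tau$, where $\tau$ is uniform on $(-1,1)$. We have $\mathbb E\operatorname{sgn}(x-\tau)=x$ and $\mathbb E[\tau\operatorname{sgn}(x-\tau)]=(x^2-1)/2$. So $q_x-a$ has integral $x$, and
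$$\|q_x-x-a\|^2=L\Big(\frac1{L^2}+\frac{x^2-1}L+\frac13\Big)-x^2=\Psi(L).$$

Let $\mu_L$ be the input law with density $L/2$ on $(-1,1)$ and mass $(1-L)/2$ at each endpoint. For independent $X,X'\sim\mu_L$ and $|\tau|<1$,
$$\mathbb E\operatorname{sgn}(X-\tau)=-L\tau,\qquad\mathbb EX^2=1-\frac{2L}3,\qquad\mathbb E|X-X'|=1-\frac{L^2}3.$$
The first identity shows that $\mathbb Ey_X=a$. Thus $\mathcal V(\mu_L)=\Psi(L)$, and (19) gives $\rho^2(P^{\rm geo})=\Psi(L)$.

### B. A Covering Inequality and Part 1

Take any $P\in\mathcal P(K,\epsilon)$. Add unused levels if necessary, so that the levels are $\gamma_1<\dots<\gamma_K$, and put $k=K-1$. For $i\in[k]$, the interval
$$I_i=[s_i,t_i]=\big[\inf_xF_x(\gamma_i),\ \sup_xF_x(\gamma_i)\big]$$
is admissible, and both endpoints are nondecreasing in $i$. If $u$ lies in none of these intervals, then $q_x(u)$ does not depend on $x$. If $u$ lies in exactly one, then $x\mapsto q_x(u)$ takes at most two values.

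Let $B_1$ and $B_2$ be the measures of the sets covered at least once and at least twice. We claim that
$$B_1+(1-L)B_2\le L.\tag{20}$$

Define the signed gaps $g_0=s_1$, $g_i=s_{i+1}-t_i$ for $0<i<k$, and $g_k=1-t_k$. Then $\sum_i(g_i)_+=1-B_1$ and $\sum_i(-g_i)_+\ge B_2$. Iterating the admissibility inequalities from the two ends gives, for $0\le j<k$,
$$e^{-j\epsilon}s_{j+1}\le\sum_{i=0}^je^{-i\epsilon}g_i,\qquad e^{-j\epsilon}(1-t_{k-j})\le\sum_{i=0}^je^{-i\epsilon}g_{k-i}.$$
Add these inequalities with $j=\lfloor k/2\rfloor$. If $k$ is odd, use $s_{j+1}+1-t_{j+1}\ge1-1/\alpha$. If $k$ is even, use $s_{j+1}+1-t_j=1+g_j$ and cancel one copy of $e^{-j\epsilon}g_j$. In both cases,
$$1-L\le\sum_{i=0}^ke^{-\epsilon\min(i,k-i)}g_i.$$
The weights lie in $[1-L,1]$, so the sum is at most $(1-B_1)-(1-L)B_2$. This proves (20).

The function $q_1-q_{-1}$ has integral $2$ and is supported on a set of measure at most $B_1\le L$. Hence
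$$\rho^2(P)\ge\tfrac14\|y_1-y_{-1}\|^2\ge1/L-1,$$
which completes part 1.

### C. Part 2

For $K=2$ we have $L=1/\alpha$. By C1 and (3), the distance $h$ between the two levels is at least $2\alpha$. Also $\|y_x-y_{x'}\|^2=h|x-x'|-(x-x')^2$. Therefore
$$\rho^2(P)\ge\mathcal V(\mu_L)=\frac h2\Big(1-\frac{L^2}3\Big)-1+\frac{2L}3\ge\Psi(L).$$

### D. Part 3

Since $1-1/\alpha\ge e^{-\epsilon}$, we have $L\le1-e^{-K\epsilon/2}$. This is below $2/5$ when $K\epsilon\le1$.

Assume $L\le2/5$. Let $X\sim\mu_L$ and $\zeta=1-\sqrt{1-L^2}\le L^2/1.9$. For bounded $\varphi:[-1,1]\to\mathbb R$, define
$$\Lambda(\varphi)=(1-\zeta)\frac{\varphi(1)-\varphi(-1)}2+\zeta\int_{-1}^1t\varphi(t)\,dt.$$
This functional vanishes on constants and equals $1-\zeta/3$ on the identity. We bound it in two ways.

*Arbitrary $\varphi$.* We have $\Lambda(\varphi)=\operatorname{Cov}(\varphi(X),\psi(X))$, where $\psi(\pm1)=\pm\frac{1-\zeta}{1-L}$ and $\psi(t)=2\zeta t/L$ for $|t|<1$. Moreover, $\mathbb E\psi(X)^2=1+L+\frac{4\zeta^2}{3L}\le2-L$. Thus $\Lambda(\varphi)^2\le(2-L)\operatorname{Var}\varphi(X)$.

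*Two-valued $\varphi$.* Here $\Lambda(\varphi)^2\le\operatorname{Var}\varphi(X)$. To prove this, we may assume that the values are $\pm1$. Put $\bar\varphi=\frac12\int_{-1}^1\varphi$. For fixed $\bar\varphi$, the integral $\int t\varphi(t)\,dt$ is extremal when $\varphi$ is monotone, so its absolute value is at most $1-\bar\varphi^2$. If $\varphi(1)\ne\varphi(-1)$, then
$$|\Lambda(\varphi)|\le1-\zeta\bar\varphi^2\le\sqrt{1-L^2\bar\varphi^2}=\sqrt{\operatorname{Var}\varphi(X)}.$$
The middle inequality follows from concavity in $\bar\varphi^2$, with equality at $0$ and $1$. If $\varphi(1)=\varphi(-1)$, conditioning on whether $|X|<1$ gives
$$\operatorname{Var}\varphi(X)\ge L(1-\bar\varphi^2)\ge\zeta^2(1-\bar\varphi^2)^2\ge\Lambda(\varphi)^2.$$

Apply these bounds to $\varphi_u(x)=q_x(u)$. Use the two-valued bound where $u$ lies in exactly one $I_i$, and the general bound where it lies in several. By C1, Cauchy–Schwarz and (20),
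$$\Big(1-\frac\zeta3\Big)^2=\Big(\int_0^1\Lambda(\varphi_u)\,du\Big)^2\le\big(B_1+(1-L)B_2\big)\int_0^1\operatorname{Var}\varphi_u(X)\,du\le L\int_0^1\operatorname{Var}\varphi_u(X)\,du.$$
By C1 again, the last integral equals $\mathcal V(\mu_L)+\mathbb EX^2$. Using $2\zeta=L^2+\zeta^2$, we conclude that
$$\rho^2(P)\ge\frac{(1-\zeta/3)^2}L-1+\frac{2L}3=\Psi(L)-\frac{2\zeta^2}{9L}\ge\Psi(L)-\frac{L^3}{16}.$$

### E. Part 4

Write $\kappa=K\epsilon$. All limits are taken as $\epsilon\to0$ and $\kappa\to\infty$, and all estimates are uniform in the input.

*Upper bound.* Generate $N$ and $Y$ by Steps 3 and 4 of Algorithm 2, now with $U$ uniform and
$$b=2e^\epsilon/\epsilon,\qquad\beta=\kappa^{-3}/2,\qquad T=3b\ln\kappa.$$
The ratio in (12) is then at most $1+\epsilon$.

Choose $K$ grid points from $-(T+1)$ to $T+1$ so that $e^{-|y|/(3b)}$ has the same integral over every gap. This common integral is $(1+o(1))6b/K$. Every gap has length $O(b\kappa/K)=O(1)$, which is $o(b)$. Hence, uniformly in $y$, the gap containing $y$ has length $(1+o(1))(6b/K)e^{|y|/(3b)}$.

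Let $\hat Y$ be the unbiased rounding of $Y$ to this grid, and let $\lambda=1-2\beta$. The laws of $\hat Y/\lambda$ form a family $P\in\mathcal P(K,\epsilon)$.

For consecutive grid points $\gamma<\gamma'$, the probability $P(\hat Y\le\gamma)$ is the average of $P(Y\le t)$ over $t\in[\gamma,\gamma']$. It therefore equals $P(Y\le\xi)$ for some $\xi$ in the gap. Rounding $Y$ deterministically at these thresholds produces the law of $\hat Y$.

On a gap inside $(-T+1,T-1)$, the density (11) is constant up to a factor $1+o(1)$. If the gap has length $h$, then $\xi$ is within $o(h)$ of its midpoint, and the conditional squared error of the deterministic rounding is $(1+o(1))h^2/12$. The other gaps lie in $\{|y|\ge T-O(1)\}$ and contribute $O(\beta)$. Consequently,
$$W_2^2(\hat Y,Y)\le(1+o(1))\frac{3b^2}{K^2}\int e^{2|y|/(3b)}f(y)\,dy+O(\beta)=\frac{36+o(1)}{\kappa^2},$$
since the integral equals $3$. The quantile function of $N+\lambda x$ is $\nu+\lambda x$. By (13),
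$$\lambda\|q_x-x-\nu/\lambda\|=W_2(\hat Y,N+\lambda x)\le W_2(\hat Y,Y)+\sqrt{8\beta}.$$
Thus $v(K,\epsilon)\le(36+o(1))/\kappa^2$.

*Lower bound.* Choose $P\in\mathcal P(K,\epsilon)$ and $a$ such that
$$\sigma^2:=\sup_x\|q_x-x-a\|^2\le v(K,\epsilon)+\kappa^{-3}.$$
By the upper bound, $\sigma\to0$. Let $U$ and $X$ be independent and uniform on $(0,1)$ and $[-1,1]$, and put $N=a(U)$. Let $g$ and $G$ be the density and distribution function of $X+N$, and let $\bar F$ be the distribution function of $q_X(U)$.

By (4), $\int|\bar F-G|\le\sigma$. Since $G$ is $\frac12$-Lipschitz and $\bar F$ is nondecreasing, a difference of size $s$ at one point contributes at least $s^2$ to this integral. So $\sup|\bar F-G|\le\sqrt\sigma$. For each $t$, the values $F_x(t)$ and their average $\bar F(t)$ lie in one admissible interval. Hence (3) gives
$$\Delta=F_{-1}-F_1\le(e^\epsilon-1)\big(\min(G,1-G)+\sqrt\sigma\big).$$
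The derivation of (16) applies unchanged. It shows that $\tilde g=\min(g,\Delta_+/2)$ satisfies $\int(g-\tilde g)\le\sigma$.

Fix an integer $p\ge2$, and split $\mathbb R$ into $p$ consecutive intervals of $g$-mass $1/p$. Let $\eta_j$ be the maximum of $\min(u,1-u)$ over $[\frac{j-1}p,\frac jp]$. On the $j$th interval, $\tilde g$ has mass at least $1/p-\sigma$ and is bounded by $H_j=(e^\epsilon-1)(\eta_j+\sqrt\sigma)/2$.

Let $K_j$ be the number of levels in the $j$th interval plus two for its endpoints. Once $\sigma<1/p$, inequality (17) and Hölder's inequality give
$$\sigma^2\ge\mathbb E\operatorname{dist}(X+N,\Gamma)^2\ge\sum_{j\in[p]}\frac{(1/p-\sigma)^3}{12K_j^2H_j^2}\ge\frac{(1/p-\sigma)^3}{12(K+2p)^2}\Big(\sum_{j\in[p]}H_j^{-2/3}\Big)^3.$$
It follows that $\liminf\kappa^2v(K,\epsilon)\ge\frac13\big(\frac1p\sum_j\eta_j^{-2/3}\big)^3$. Letting $p\to\infty$ and applying Fatou's lemma, we obtain
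$$\liminf\kappa^2v(K,\epsilon)\ge\frac13\Big(\int_0^1\min(u,1-u)^{-2/3}du\Big)^3=36.\qquad∎$$
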